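# Doubly Logarithmic Speed Bounds for the Minimum Latency Problem with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum latency problem when each of $n$ requests has a release date and its waiting time is counted from that date. All requests are known in advance, and the algorithm's server may travel faster than the optimal one. We show that no constant speedup suffices: unless NP ⊆ BPP, for every constant speed there is a $\delta>0$ such that total waiting time cannot be approximated within $n^{\delta}$. Unless NP has randomized quasi-polynomial-time algorithms, speed $c\log\log n$ does not suffice for a factor of $2^{\sqrt{\log n}}$, for some constant $c>0$. Both results hold even if the benchmark is increased by one diameter of the metric per request. Against that benchmark the second speed bound is tight: we give a randomized polynomial-time algorithm with speed $O(\log\log n)$ and factor 2. Under the same quasi-polynomial assumption, $\Theta(\log\log n)$ is also the speedup needed to meet time windows that are at least as long as the diameter, and the doubly logarithmic approximation ratio of Bosman and Olver for inventory routing is optimal up to a constant factor. Our algorithm also gives an $O(\log\log n)$-approximation for min-max weighted latency with one server.

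**Key words.** minimum latency problem, traveling repairman, time windows, inventory routing, resource augmentation, hardness of approximation

**AMS subject classifications.** 68Q17, 68W25, 90C27

## 1. Introduction.

In the *minimum latency problem* (MLP), a server leaves a root $o$ in a metric space and visits a set of customers, and we minimize the sum of the visiting times. Blum et al. [9] found the first constant factor approximation. Archer, Levin, and Williamson [3] obtained a factor of 7.18 by showing that the trees produced by a Lagrangian relaxation can stand in for trees of prescribed sizes. Chaudhuri et al. [11] used their framework to reach 3.59.

The purpose of the MLP is to keep customers from waiting, and customers do not all call at time zero. We therefore consider $n$ requests, where request $j$ has a location $v_j$, a release date $r_j\ge0$, and a weight $w_j>0$. A *schedule of speed $\sigma$* assigns service times $\theta_j\ge r_j$ such that
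$$d(o,v_j)\le\sigma\theta_j\qquad\text{and}\qquad d(v_i,v_j)\le\sigma|\theta_i-\theta_j|\qquad\text{for all }i,j.$$
Its *cost* is $\sum_jw_j(\theta_j-r_j)$. We write $OPT$ for the least cost at speed 1, $W$ for the total weight, and $\Delta$ for the diameter of the set consisting of the root and the request locations.

If one minimizes $\sum_jw_j\theta_j$ instead, constant factors are possible even online [8, 21]. That objective, however, mostly measures time during which a late customer had not yet called. Actual waiting time is much harder. On a single nonpreemptive machine it cannot be approximated within $n^{1/2-\epsilon}$ unless P = NP [18]. The usual remedy, due to Kalyanasundaram and Pruhs [17], is to give the algorithm a faster server, and Bansal et al. [7] showed that on a single machine a constant speedup buys a constant factor. We ask how much speed is needed in a general metric.

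The same question arises for hard deadlines. Given time windows that can all be met at speed 1, Frederickson and Wittman [14] meet them at constant speed when the window lengths lie in a bounded range. For arbitrary windows, Bansal et al. [6] approximate the number that can be met at speed 1 within $O(\log^2n)$. The version that minimizes total travel from a depot is the core of the *inventory routing problem*. Nagarajan and Shi [23] gave a sublogarithmic approximation for it, and Bosman and Olver [10] gave a doubly logarithmic one. To our knowledge, no constant had been ruled out for inventory routing, or for the speedup in either of the two problems above.

We rule out every constant for all three problems, and we determine the order of growth under the restrictions shown in Table 1. We use two assumptions:

(P) NP ⊄ BPP;

(Q) NP ⊄ BPTIME$(n^{\mathrm{polylog}\,n})$.

TABLE 1. *Summary of results. Algorithms are randomized and run in polynomial time. In the third row, $n$ is the input size, and in the fourth it is the number of nodes.*

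| Task | Achievable | Impossible under (Q), for some $c>0$ |
|---|---|---|
| Cost at most $\gamma(OPT+\Delta W)$ | speed $O(\log\log n)$, $\gamma=2$ | speed $c\log\log n$, $\gamma=2^{\sqrt{\log n}}$ |
| Meet feasible windows of length at least $\Delta$ | speed $O(\log\log n)$ | speed $c\log\log n$ |
| Inventory routing | factor $O(\log\log n)$ [10] | factor $c\log\log n$ |
| Min-max weighted latency | factor $O(\log\log n)$ | no claim |

Under the weaker assumption (P), every constant speed is ruled out in the first two rows, and every constant factor in the third. The term $\Delta W$ and the condition on window lengths are restrictions on our algorithms. They only strengthen the lower bounds.

The last row concerns the periodic form of the latency problem, in which one server patrols forever. There we improve the $O(\log n)$ guarantee of Alamdari, Fata, and Smith [1]; see also [19].

Our algorithm builds on the idea of Bosman and Olver [10] of oversampling a fractional solution by a doubly logarithmic factor. They bound the total travel, whereas we must bound the travel on every day. The lower bound is the main contribution. It uses the set systems of Lund and Yannakakis [20], large girth to force canonical paths as in Andrews and Zhang [2], and recursive edge replacement as in Imase and Waxman [16]. Chuzhoy et al. [12] obtained doubly logarithmic hardness from many-level constructions for other network design problems. Our new ingredient is a recursion in which time windows, rather than prescribed terminal pairs, force a fast server onto canonical paths.

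Section 2 explains the ideas. Sections 3 and 4 present and analyze the algorithm. Section 5 prepares the hard combinatorial problem, and sections 6 and 7 embed it in a metric with time windows. Section 8 removes the deadlines, and section 9 lists open questions.

## 2. Intuition and overview.

Divide time into days, each about as long as the diameter. A linear program supplies a random tour for each day, and each request is visited within its window with constant probability. A server of speed $\sigma$ can run about $\sigma$ independent tours a day, so it misses a request with probability $e^{-\Omega(\sigma)}$.

Among requests with comparable windows, the missed ones can be attached to nearby requests at a cost roughly proportional to this probability. There are logarithmically many window lengths. The repairs therefore cost $e^{-\Omega(\sigma)}\,\mathrm{polylog}\,n$ per day, which suggests taking $\sigma=\Theta(\log\log n)$.

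For the lower bound we must make a server actually pay $e^{-O(\sigma)}$ at each of many scales. We use graphs in which the intended solution follows one shortest path between two terminals each day. The path selects a *thread*, which represents a value of a variable. Threads meet at nodes that represent clauses. If the underlying formula is unsatisfiable, even many threads per variable miss some clauses.

There are two obstacles. First, the server may switch threads where they meet. We make any switch lead to the wrong exit, and we place urgent requests at the day's correct entrance and exit. A fast server could serve these with one pass and use its other passes freely. So we make each entrance and exit a copy of the preceding construction, which already needs almost all of the passes. Each level of this recursion raises the required number of passes by a fixed small amount.

Second, the server may leave the shortest paths and move back and forth. We show that this costs it a small but definite excess. We then replace every edge by a copy of the whole construction, repeatedly, until the excesses add up.

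## 3. The algorithm.

In this section and the next, we scale so that $\Delta\le2$. A *tour* is a closed walk through $o$. It is *short* if its length is at most 5.

*Observation 3.1.* The nodes of a walk of length $x$ can be covered by at most $x+1$ short tours: cut the walk into pieces of length at most 1 and join both ends of each piece to $o$.

Suppose that there are days $0,\dots,T-1$ and that request $j$ has an interval $I_j$ of days. For each day $t$, let $x^t$ be a nonnegative circulation on the complete digraph, and let $y^t_j\in[0,1]$ be the extent to which $j$ is served that day. We require
$$\sum_a d(a)x^t_a\le5,\qquad x^t(\delta^{\rm in}(S))\ge y^t_j\quad\text{whenever }v_j\in S,\ o\notin S,\tag{1}$$
$$\sum_{t\in I_j}y^t_j\ge\tfrac12\quad\text{for all }j.\tag{2}$$
These constraints can be separated by minimum cut computations. We use the polynomial-time version, due to Post and Swamy, of a packing theorem of Bang-Jensen, Frank, and Jackson.

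THEOREM 3.2 (see [5, 24]). *Given a rational nonnegative circulation $x$, one can compute in polynomial time an explicit distribution on trees containing $o$, with expected length at most $\sum_ad(a)x_a$, such that each node $v$ appears with probability at least the smaller of 1 and the value of a minimum $o$–$v$ cut under $x$.*

Apply the theorem to $x^t$, double each tree, and use Observation 3.1. The expected number of resulting short tours is at most 11. Give each one $1/11$ of the probability of its tree, and give the remaining probability to the trivial tour. We obtain a distribution $\mathcal D_t$ on short tours that visits $v_j$ with probability at least $y_j^t/11$.

Set $L=2+\lceil\log_2(n+T)\rceil$. Let $R$ be the least positive integer with $e^{R/44}\ge28160RL^3$, so that $R=O(\log L)$. Let $b_0=51200R^3L^7$. A *block* is a set of days $\{ib,\dots,(i+1)b-1\}$, where $b$ is a power of 2.

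1. *Grouping.* For each $j$, choose a largest block $B\subseteq I_j$. Then $|I_j|<4|B|$. Delete from $I_j$ either all days before $B$ or all days after $B$, so that the sum in (2) remains at least $1/4$. Requests with the same block and the same choice of side form a *group*. Their intervals are nested and contain $B$. The group is *small* if $|B|<b_0$ and *large* otherwise.

2. *Small groups.* For each small group, connect its requests to $o$ by the Steiner tree algorithm of Goemans and Williamson [15]. Double the tree, cover it by short tours, and spread these evenly over the days of $B$.

3. *Sampling.* On each day $t$, run $R$ independent samples from $\mathcal D_t$. Request $j$ is *caught* if a sample visits $v_j$ on a day of $I_j$, and in that case we fix one such day. Otherwise it is *missed*.

4. *Linking.* Order each large group by increasing interval. Link $j$ to the nearest among $o$ and the earlier requests of its group, and let $\rho_j$ be the length of the link. From a missed request $j$, follow links until reaching a caught request or $o$. Assign $j$ and its link to the day fixed for that caught request or, if $o$ is reached, to the first day of $B$. The assigned day belongs to $I_j$.

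5. *Balancing.* Consider a large group and a day to which it has assigned links of total length $g$. If $g\le1/L$, traverse these links twice on that day. Otherwise, cover the doubled links together with that day's $R$ samples by short tours, using Observation 3.1. We call these tours *displaced*. Process the groups by increasing block size, and put each displaced tour on a day of its group's block that has no displaced tour yet.

## 4. Analyzing the speed.

For a large group $\mathcal G$, let $M(\mathcal G)$ be the sum of $\rho_j$ over its missed requests. We first repeat the standard estimate for the greedy Steiner tree.

LEMMA 4.1 (see [16]). *The requests of a large group that lie on one short tour have total link length at most $5L$.*

*Proof.* Suppose that the $i$th longest of their links has length $\rho$. The requests with the $i$ longest links, together with $o$, are pairwise at distance at least $\rho$.Hence $i\rho\le5$. Summing over $i$ gives at most $5(1+\ln n)\le5L$. ∎

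LEMMA 4.2. *With probability at least $1/2$, every large group satisfies $M(\mathcal G)\le b/(16RL^2)$, where $b$ is the size of its block.*

*Proof.* The intervals of $\mathcal G$ lie within $4b$ days. For each of its requests, the probabilities of being visited by $\mathcal D_t$ sum to at least $1/44$ over the request's interval. Lemma 4.1 therefore gives $\sum_{j\in\mathcal G}\rho_j\le44\cdot4b\cdot5L=880bL$. Each request is missed with probability at most $e^{-R/44}$, so
$$E[M(\mathcal G)]\le \frac b{32RL^2}.$$

The variable $M(\mathcal G)$ depends on at most $4bR$ independent samples. By Lemma 4.1, changing one sample changes it by at most $5L$. The bounded differences inequality [22] shows that it exceeds its mean by $b/(32RL^2)$ with probability at most
$$\exp\left(-\frac{b}{51200R^3L^6}\right)\le e^{-L}\le\frac1{2n}.$$
There are at most $n$ groups. ∎

The algorithm can test this event and sample again if it fails.

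THEOREM 4.3. *Given a solution to (1) and (2) in a metric of diameter at most 2, we can find in expected polynomial time one tour per day, each of length $O(\log\log(n+T))$, such that every request $j$ is visited on a day of $I_j$.*

*Proof.* Consider a small group with block size $b$. Sum $4x^t$ over the at most $4b$ days of its intervals, and forget directions. The result has cost at most $80b$ and puts weight at least 1 on each cut separating a request of the group from $o$. The algorithm of [15] finds a tree of at most twice this cost, so the group adds $O(1)$ to each day of its block. There are at most two groups per block and $O(\log L)$ small block sizes. Thus step 2 costs $O(\log L)$ per day. Step 3 costs at most $5R=O(\log L)$.

For each of the at most $L$ block sizes, a given day lies in the intervals of at most eight groups. The links that are not displaced therefore cost at most $8L\cdot2/L=16$ per day.

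Links of total length $g>1/L$ produce at most $2g+5R+1\le8RLg$ displaced tours. By Lemma 4.2, a group produces at most $b/(2L)$ of them in all. Hence the groups whose blocks lie inside a given block $B$ produce at most $|B|$ displaced tours together, and step 5 always finds a free day. This day lies in the interval of every request of the group. ∎

In applications we may take $T\le n^2$. Indeed, suppose that request $j$ may be served from day $a_j$ onward, and that we have a solution with one short tour per day. If $j$ is served on day $a_j+n$ or later, then one of its first $n$ days serves no request, and we can move $j$ there. We may therefore restrict each request to its first $n$ days and discard all other days.

THEOREM 4.4. *Suppose that each request has a time window of length at least $\Delta$ and that all windows can be met at speed 1. Then we can find in expected polynomial time a schedule that meets them all at speed $O(\log\log n)$.*

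*Proof.* Scale so that $\Delta=2$, and let day $t$ be $[t,t+1]$. Let $I_j$ consist of the days that intersect the window of $j$, truncated as above. The requests served by the feasible schedule on any one day lie on a short tour, so (1) and (2) are feasible. Apply Theorem 4.3, and run each day's tour on that day and on both adjacent days. Since windows have length at least 2, whenever a day intersects a window, one of these three days lies inside it. ∎

THEOREM 4.5. *For the MLP with release dates, we can find in expected polynomial time a schedule of speed $O(\log\log n)$ and cost at most $2(OPT+\Delta W)$.*

*Proof.* Scale so that $\Delta=2$, and put $a_j=\lceil r_j\rceil$. Minimize $\sum_jw_jf_j$ subject to (1) and
$$\sum_ty^t_j=1,\qquad f_j=\sum_t(t-a_j)y^t_j,$$
where the sums run over $a_j\le t<a_j+n$. Assigning $j$ to day $\lceil\theta_j\rceil$, for an optimal schedule $\theta$, and truncating shows that the minimum is at most $OPT+W$.

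By Markov's inequality, the intervals $I_j=\{a_j,\dots,a_j+\min(n-1,\lfloor2f_j\rfloor)\}$ satisfy (2). In the schedule given by Theorem 4.3, request $j$ waits at most $2f_j+2$. The cost is at most $2OPT+4W$. ∎

In the *min-max weighted latency* problem, each of $n$ nodes has a weight $\phi_v>0$. We seek an infinite walk at speed 1 that minimizes the maximum, over $v$, of $\phi_v$ times the longest time between visits to $v$.

COROLLARY 4.6. *Min-max weighted latency has a randomized $O(\log\log n)$-approximation algorithm.*

*Proof.* Let $o$ have maximum weight. The optimum lies between $2\phi_o\max_vd(o,v)$ and $n$ times this number. By trying powers of 2, we may assume that we know a value $z$ between the optimum and twice the optimum. Scale so that $z/\phi_o=2$. Then all nodes are within distance 1 of $o$.

Let $T$ be the least power of 2 that is at least $n$. Let $q_v$ be the smaller of $T$ and the least power of 2 that is at least $z/\phi_v$. Create a request at $v$ for each block of $q_v$ days. One day of the optimal walk gives a tour of length at most 3, and these tours serve all requests with $q_v\ge z/\phi_v$. Each remaining node has a single request, which we add on a day of its own at extra length at most 2. Thus Theorem 4.3 applies.

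Repeat its tours cyclically at speed 1. Node $v$ is revisited within $2q_v\le4z/\phi_v$ tours, each of length $O(\log\log n)$. ∎

## 5. Generating sparse formulas via label cover.

We turn to the lower bounds. Fix an integer $A\ge2$. Up to a constant factor, it will be the speed that we defeat.

Our formulas have variables $0,\dots,u-1$ with values in $\mathbb Z_q$. A *literal* is a pair $(v,a)$, meaning that $v$ has value $a$. A *clause* is a nonempty set of literals on distinct variables, and it is satisfied if one of them is true. A *cycle of length $g$* is a sequence $v_0,C_1,v_1,\dots,C_g,v_g=v_0$ in which the clauses are distinct and $v_{i-1}\ne v_i$ both occur in $C_i$.

We start from the standard consequence of the PCP and parallel repetition theorems.

THEOREM 5.1 (see [4, 13, 25]). *A 3SAT instance of size $n_0$ can be transformed in time $n_0^{O(\log A)}$ into a bipartite graph $(X,Y,E)$ that is regular on each side, label sets $\Sigma_X,\Sigma_Y$ of size $A^{O(1)}$, and maps $\pi_e:\Sigma_X\to\Sigma_Y$, with the following property. Say that a labeling satisfies $e=(x,y)$ if $\pi_e$ maps the label of $x$ to that of $y$. If the instance is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $(64A)^{-2}$ of them.*

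LEMMA 5.2. *A 3SAT instance of size $n_0$ can be transformed, in randomized time $n_0^{2^{O(A)}}$, into a formula whose clauses are colored with $\ell=2^{O(A)}$ colors, such that*

1. *clauses of the same color have no variable in common;*
2. *there is no cycle of length at most $\ell$;*
3. *if the instance is satisfiable, so is the formula;*
4. *if it is not, then with probability at least $9/10$, every set of at most $2Au$ literals is disjoint from at least $2u$ clauses.*

*Proof.* Apply Theorem 5.1, and regard both label sets as subsets of $\mathbb Z_q$, where $2\le q\le A^{O(1)}$. Set
$$\eta=2^{-64A-1},\quad D=16q/\eta,\quad \ell=40q^2D^2,\quad \nu=|X||Y|,\quad u=20(8q^2D\nu)^\ell.$$
Divide $u/2$ variables equally among the nodes of $X$, and the other $u/2$ equally among those of $Y$.

Generate $Du$ clauses independently, as follows. Choose a uniform edge $e=(x,y)$, a uniform subset $U\subseteq\Sigma_Y$, and a uniform color. For each $a\in\Sigma_X$, choose an independent uniform variable $v$ of $x$, and include $(v,a)$ if $\pi_e(a)\in U$. For each $a\in\Sigma_Y$, choose an independent uniform variable $v$ of $y$, and include $(v,a)$ if $a\notin U$. Given a labeling that satisfies all edges, we satisfy every clause by giving each variable the label of its node. This proves property 3.

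Each clause makes at most $2q$ choices of variables. By regularity, each choice is uniform on its side. The expected number of pairs of clauses that violate property 1 is therefore at most
$$\frac{(Du)^2}2\cdot\frac1\ell\cdot(2q)^2\cdot\frac2u=\frac u{10}.$$
Count a variable repeated within a clause as a cycle of length 1. Each node has at least $u/(2\nu)$ variables, so the expected number of cycles of length at most $\ell$ is at most
$$\sum_{g=1}^\ell(Du)^g(2q)^{2g}(2\nu/u)^g\le2(8q^2D\nu)^\ell=\frac u{10}.$$
Delete one clause from each offending pair and each short cycle. Properties 1 and 2 now hold, and with probability at least $19/20$ we have deleted at most $4u$ clauses.

Now suppose that the instance is unsatisfiable, and fix a set $S$ of at most $2Au$ literals. For a node $z$ and one of its labels $a$, let $f(z,a)$ be the fraction of variables $v$ of $z$ with $(v,a)\in S$. Put $f(z)=\sum_af(z,a)$, and call $a$ *heavy* at $z$ if $f(z,a)>1/2$.

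The average of $f(x)+f(y)$ over the edges is at most $4A$. Hence at least three quarters of the edges have $f(x)+f(y)\le16A$, and each of these has at most $32A$ heavy labels at its ends. If some pair of its heavy labels satisfies such an edge, then labeling every node by a random heavy label satisfies it with probability at least $(32A)^{-2}$. By Theorem 5.1, this can be the case for at most a quarter of all edges. So at least half of the edges have $f(x)+f(y)\le16A$ and no satisfying heavy pair.

For such an edge, with probability at least $2^{-32A}$ the set $U$ contains all heavy labels of $y$ and no image of a heavy label of $x$. The clause then uses no heavy label. Since $1-f\ge4^{-f}$ on $[0,1/2]$, it is disjoint from $S$ with conditional probability at least $4^{-16A}$. Altogether, each generated clause is disjoint from $S$ with probability at least $\eta$.

By the Chernoff bound, at least $8qu$ generated clauses are disjoint from $S$, except with probability $e^{-2qu}$. There are at most $2^{qu}$ sets $S$, so this holds for all of them with probability at least $19/20$. Deleting $4u$ clauses leaves at least $2u$. ∎

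We call the formula *far from satisfiable* if the conclusion of property 4 holds.

## 6. Forcing many crossings.

A *network* is an undirected multigraph with terminals $o$ and $o'$, together with a set of requests. Each node has a height in $[0,1]$. Only $o$ has height 0, and only $o'$ has height 1. The ends of an edge have different heights, and its length is their difference. A path of length 1 between the terminals is *straight*, and every node lies on one.

The total edge length is an integer $N$, and the network has $N$ time *slots*, numbered from 0. Each request has a nonterminal node, a *window* of consecutive slots, and a positive *penalty*. Penalties serve only in the analysis. Scaling a network multiplies both its lengths and its penalties.

DEFINITION 6.1. *A network is* perfect *if its edges can be partitioned into straight paths $Q_0,\dots,Q_{N-1}$ such that every request lies on $Q_\tau$ for some $\tau$ in its window.*

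DEFINITION 6.2. *A* trip *is a walk whose ends are terminals, labeled with a slot. It is a* crossing *if its ends differ. A* plan *is a finite multiset of trips. Its* cost *is its total length plus the penalties of the requests that it does not visit within their windows. Its* excess *is its cost minus its number of crossings.*

The excess is nonnegative, because every crossing has length at least 1.

Take a formula from Lemma 5.2, and set
$$h=2A\ell,\qquad \alpha=\frac12\Big(1-\frac1h\Big),\qquad\lambda=\frac1{h(\ell+1)},\qquad\kappa=\frac4{\lambda^2}.$$
We construct networks $G_0,\dots,G_h$, where $G_k$ has $N_k=(qu)^k$ slots. The network $G_0$ is a single edge with no requests.

To construct $G_{k+1}$, write its slots as triples $(p,v,i)$ in lexicographic order. Here $p\in\mathbb Z_q$ is the *phase*, $v$ is a variable, and $i$ is a slot of $G_k$. For each variable $v$, create nodes $s_v$ and $s'_v$ at heights $\alpha$ and $1-\alpha$. Then add the following parts.

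*Entrances and exits.* For each pair $(p,v)$, place one copy of $G_k$ between $o$ and $s_v$ and another between $s'_v$ and $o'$, both scaled by $\alpha$. Slot $i$ of these copies becomes slot $(p,v,i)$.

*Threads.* For each $i$ and each literal $(v,a)$, add a path from $s_v$ to $s'_v$ consisting of $\ell+1$ edges of length $\lambda$. We call it *thread* $(i,v,a)$.

*Clause nodes.* For each $i$, each phase $p$, and each clause $C$ of color $c$, identify the $c$th interior nodes of the threads $(i,v,a+p)$, over all $(v,a)\in C$. Call the resulting node $[i,p,C]$. Give it a request of penalty 1 whose window is all of phase $p$. By property 1, no node of a thread takes part in two identifications.

The total edge length is $quN_k(2\alpha+1/h)=N_{k+1}$, as required.

LEMMA 6.3. *If the formula is satisfiable, then every $G_k$ is perfect.*

*Proof.* Let $\xi$ be a satisfying assignment, and use induction on $k$. In slot $(p,v,i)$, cross the entrance and the exit of $(p,v)$ by the $i$th path of $G_k$. Between them, take thread $(i,v,\xi(v)+p)$. These paths use every edge once and serve the requests in the entrances and exits. Each clause $C$ contains a literal $(v,\xi(v))$, so the path for slot $(p,v,i)$ visits $[i,p,C]$. ∎

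LEMMA 6.4. *Every path from $s_v$ to $s'_v$ along which the height increases is a thread of $v$.*

*Proof.* Each edge of the path belongs to a thread, and hence to a variable. The first and last edges belong to $v$. The variable can change only at a clause node, and the clauses met along the path have distinct colors. Any change would therefore give a cycle of length at most $\ell$, contrary to property 2. So all edges belong to $v$. Distinct threads of $v$ share no interior node. ∎

The next lemma is the heart of the lower bound.

LEMMA 6.5. *Suppose that the formula is far from satisfiable, and let $\kappa_k=\lambda^{-2}(2\alpha)^{-k}$. For $0\le k\le h$, every plan for $G_k$ with $P$ crossings and excess $X$ satisfies*
$$P+\kappa_kX\ge\frac k{2\ell}N_k.$$

*Proof.* The case $k=0$ is trivial. Consider a plan for $G_{k+1}$, and write $N=N_{k+1}$.

The *skeleton* of $G_{k+1}$ is obtained by replacing each entrance and exit by one edge of length $\alpha$. Cutting a trip at the skeleton nodes divides it into thread edges and trips within entrances and exits. Keeping the thread edges and the inner crossings gives a walk in the skeleton.

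Call a trip within the entrance or exit of $(p,v)$ *timely* if its slot has the form $(p,v,i)$. The timely trips form a plan for that copy of $G_k$, and no other trips can serve its requests. Let $X_1$ be the sum of the excesses of these $2qu$ plans, measured before scaling. Let $X_0$ be the total length of the skeleton walks minus $P$. Let $M$ be the number of requests at clause nodes of the skeleton that are not served. Then
$$X\ge X_0+M+\alpha X_1.\tag{3}$$

We distinguish three kinds of trips. A trip is *faithful* if its skeleton walk is straight and crosses both an entrance and an exit in timely fashion. It is *free* if its skeleton walk is straight but it is not faithful. All other trips are *irregular*. Let $P_1$ and $P_2$ be the numbers of faithful and free trips. Let $Z$ be the total number of edges, with multiplicity, in the skeleton walks of the irregular trips.

Every skeleton edge has length at least $\lambda$. An irregular trip with a nonempty skeleton walk therefore contributes some $x\ge2\lambda$ to $X_0$, and its walk has at most $(1+x)/\lambda\le x/\lambda^2$ edges. Thus
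$$Z\le X_0/\lambda^2.\tag{4}$$

There are at most $2P_1+P_2+Z$ timely crossings. Summing the induction hypothesis over all entrances and exits gives
$$2P_1+P_2+Z+\kappa_kX_1\ge\frac k\ell N.\tag{5}$$

If $P_1>AN$, we are done, since $(k+1)/(2\ell)\le A$. So assume that $P_1\le AN$. The entrance and exit of a faithful trip belong to the same pair $(p,v)$, so by Lemma 6.4 the trip follows a single thread. Let $S_{i,p}$ be the set of literals $(v,a)$ such that some faithful trip in phase $p$ follows thread $(i,v,a+p)$. A faithful trip serves $[i,p,C]$ only if $C$ meets $S_{i,p}$.

There are $N/u$ sets $S_{i,p}$, and their total size is at most $AN$. At least half of them therefore have size at most $2Au$, and each of these is disjoint from at least $2u$ clauses. Hence at least $N$ requests at clause nodes are not served by faithful trips. A free trip visits at most $\ell$ clause nodes of the skeleton, and the irregular trips together visit at most $Z$. It follows that $\ell P_2+Z+M\ge N$, and so
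$$P_2+Z+M\ge N/\ell.\tag{6}$$

Add (5) and (6), divide by 2, and use $P\ge P_1+P_2$. We obtain
$$P+Z+\frac M2+\frac{\kappa_k}2X_1\ge\frac{k+1}{2\ell}N.$$
Finally, $\kappa_{k+1}\ge\lambda^{-2}$ and $\alpha\kappa_{k+1}=\kappa_k/2$. By (3) and (4), the left side is at most $P+\kappa_{k+1}X$. ∎

Write $G=G_h$ and $N_G=N_h$. Since $(1-1/h)^{-h}\le4$, we have $\kappa_h\le\kappa$. Thus, if the formula is far from satisfiable, every plan for $G$ with $P$ crossings has
$$\text{cost}\ \ge\ \Big(1-\frac1\kappa\Big)P+\frac A\kappa N_G.\tag{7}$$

## 7. Amplifying the gap.

Inequality (7) says that a plan with few crossings must pay a small excess. We now collect this excess $\kappa$ times.

Let $H_0$ be a single edge with no requests. To obtain $H_{r+1}$, replace each edge $e$ of $G$ by a copy of $H_r$, scaled to the length of $e$. The network $H_{r+1}$ has $N_G^{r+1}$ slots, divided into $N_G^r$ *rounds* of $N_G$ consecutive slots. The requests of $G$ are repeated in every round. Slot $\tau$ of each copy of $H_r$ becomes the whole of round $\tau$. The total edge length is $N_G^{r+1}$, as required. Put $H=H_\kappa$ and $N=N_G^\kappa$.

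LEMMA 7.1. *If the formula is satisfiable, then $H$ is perfect. If it is far from satisfiable, then every plan for $H$ costs at least $AN/2$.*

*Proof.* Suppose that $G$ and $H_r$ are perfect. In slot $i$ of round $\tau$, follow the $i$th path of $G$, and cross each of its edges by the $\tau$th path of $H_r$. Every edge of $G$ is used exactly once in each round, so $H_{r+1}$ is perfect.

For the second claim, let $\beta_r=(1-1/\kappa)^r$. We show by induction that every plan for $H_r$ with $P$ crossings has
$$\text{cost}\ \ge\ \beta_rP+(1-\beta_r)AN_G^r.\tag{8}$$
This is clear for $r=0$.

A plan for $H_{r+1}$ induces a plan for each copy of $H_r$. By keeping only the crossings of these copies, it also induces a plan for $G$ in each round. Let $V$ be the total cost of the latter plans. Apply (8) to each copy, multiply by the length of its edge, and sum. The edge lengths of $G$ sum to $N_G$. After adding the penalties of the unserved requests of $G$, we find that the cost of the original plan is at least
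$$\beta_rV+(1-\beta_r)AN_G^{r+1}.$$
Summing (7) over the rounds gives $V\ge(1-1/\kappa)P+(A/\kappa)N_G^{r+1}$. Substituting this proves (8) for $r+1$. The lemma follows because $\beta_\kappa\le1/2$. ∎

We record three further properties of $H$.

*Size.* The numbers of slots, edges, and requests are at most $(quh)^{O(h\kappa)}$, and the lengths and penalties have a common denominator of at most this size. Since $h,\kappa=2^{O(A)}$, the construction takes time $n_0^{2^{O(A)}}$.

*Windows.* The possible window lengths are the $m=h\kappa$ numbers $uN_kN_G^r$, for $0\le k<h$ and $0\le r<\kappa$. In increasing order, each divides the next, and the last divides $N$. Every window begins at a multiple of its length.

*Penalties.* The penalties sum to at most $m\ell N$. Indeed, property 1 allows at most $\ell u$ clauses, so each step from $G_k$ to $G_{k+1}$ raises the total penalty per slot by at most $\ell$. Each step from $H_r$ to $H_{r+1}$ then raises it by at most $h\ell$.

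Give $H$ its shortest path metric. Nodes at heights $x$ and $y$ are at distance at most $\min(x+y,2-x-y)\le1$, so $\Delta\le1$.

THEOREM 7.2. *Consider instances whose time windows have length at least $\Delta$ and can all be met at speed 1. Under (P), no randomized polynomial-time algorithm meets all windows at any constant speed. Under (Q), there is a $c>0$ such that none does so at speed $c\log\log n$.*

*Proof.* Use the requests of $H$, with slot $\tau$ standing for the time interval $[\tau,\tau+1]$. If $H$ is perfect, a server of speed 1 follows $Q_0,Q_1,\dots$ in alternating directions and meets every window.

Conversely, suppose that a schedule of speed $\sigma$ meets every window. The requests that it serves during one slot lie on a closed walk through $o$ of length at most $\sigma+2$. These walks form a plan of cost at most $(\sigma+2)N$. If the formula is far from satisfiable, Lemma 7.1 gives $\sigma\ge A/2-2$.

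Thus an algorithm of speed less than $A/2-2$ decides 3SAT with bounded error, because we can check its output. For constant $A$, the reduction takes polynomial time. For the second claim, choose $A=\Theta(\log\log n_0)$ with a constant small enough that the instance size is at most $2^{(\log n_0)^{3/2}}$. Then $c\log\log n<A/2-2$ for a suitable constant $c$ and all large $n_0$. ∎

In inventory routing, a tour may leave a depot on each day. Each demand has a location and a due day, and its holding cost is an arbitrary nondecreasing function of how early it is delivered. We minimize total tour length plus holding cost. Bosman and Olver [10] achieve a factor that is doubly logarithmic in the smaller of the number of locations and the number of days.

COROLLARY 7.3. *Under (P), inventory routing has no constant factor approximation. Under (Q), there is a $c>0$ such that it has no $(c\log\log n)$-approximation, where $n$ is the input size.*

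*Proof.* Make each request of $H$ a demand that is due on the last slot of its window. Its holding cost is 0 inside the window and $AN$ before it. If $H$ is perfect, going out and back along $Q_\tau$ on day $\tau$ costs $2N$ in all. If the formula is far from satisfiable, every solution costs at least $AN/2$. Choose $A$ as in Theorem 7.2. ∎

## 8. From deadlines to waiting times.

A missed deadline need not increase a waiting time by much. To make lateness expensive, we stretch time so that each window is followed by a long period that is of no additional use to the server. We fill these periods with other copies of the instance.

Fix an integer $K\ge2$. Let $b_1<\dots<b_m$ be the window lengths of $H$, and put $b_0=1$ and $b_{m+1}=N$. Write each slot as $\tau=\sum_{r=0}^md_rb_r$ with $0\le d_r<b_{r+1}/b_r$, and define
$$\varphi(\tau)=\sum_{r=0}^md_rK^rb_r,\qquad \Omega=\Big\{\sum_{r=1}^mc_rK^{r-1}b_r:\ c_r\in\{0,\dots,K-1\}\Big\}.$$
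The digits $d_0,c_1,d_1,\dots,c_m,d_m$ form a mixed radix system. Hence every integer $t\in[0,K^mN)$ can be written uniquely as $\varphi(\tau)+\omega$ with $\omega\in\Omega$. Set $\psi(t)=\tau$.

Take one copy of $H$ for each $\omega\in\Omega$, with all copies sharing the same two terminals. The diameter is still at most 1. Suppose that a request of $H$ has penalty $\mu$ and a window of length $b_r$ that begins at $\tau_0$. In copy $\omega$, give it release date $\omega+\varphi(\tau_0)$, weight $\mu/(K^{r-1}b_r)$, and no deadline.

LEMMA 8.1. *If the formula is satisfiable, then $OPT+\Delta W\le2m\ell K^mN$. If it is far from satisfiable, then every schedule of speed at most $A/8-2$ costs at least $K^{m+1}N$.*

*Proof.* Suppose that $H$ is perfect. On day $\omega+\varphi(\tau)$, cross copy $\omega$ along $Q_\tau$, alternating directions from day to day. This prescribes exactly one crossing per day. If $\tau$ is in the window of the request above, then $\varphi(\tau)-\varphi(\tau_0)+1\le K^{r-1}b_r$. The request therefore contributes at most $\mu$ to the cost. Its weight is also at most $\mu$. The first claim follows from the bound on the total penalty.

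Now take a schedule of speed $\sigma\le A/8-2$. Call the request above *prompt* if it waits less than $K^rb_r$. A request that is not prompt contributes at least $K\mu$ to the cost. A prompt request is served during some $[t,t+1)$ with
$$\varphi(\tau_0)\le t-\omega<\varphi(\tau_0)+K^rb_r.$$
Then $t<2K^mN$. Moreover, $\psi(t-\omega)$ has the same digits $d_r,\dots,d_m$ as $\tau_0$, so it lies in the original window.

For each integer $t\in[0,2K^mN)$, cover the requests served during $[t,t+1)$ by a closed walk through $o$ of length at most $\sigma+2$. Cut this walk at the terminals into trips within the copies. Label each trip in copy $\omega$ with slot $\psi(t-\omega)$, and discard it if this is undefined.

We obtain $K^m$ plans for $H$ that together serve all prompt requests. Their total length is at most $2K^mN(\sigma+2)\le AK^mN/4$. By Lemma 7.1, their total cost is at least $AK^mN/2$. The penalties of the requests that are not prompt therefore sum to at least $AK^mN/4\ge K^mN$, which proves the second claim. ∎

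THEOREM 8.2. *The following hold for the MLP with release dates, even with unit weights.*

1. *Under (P), for every constant $\sigma$ there is a $\delta>0$ such that no randomized polynomial-time algorithm finds a schedule of speed $\sigma$ and cost at most $n^\delta(OPT+\Delta W)$.*
2. *Under (Q), there is a $c>0$ such that no randomized polynomial-time algorithm finds a schedule of speed $c\log\log n$ and cost at most $2^{\sqrt{\log n}}(OPT+\Delta W)$.*

*Proof.* Take $K=n_0$. Multiply the weights by a common denominator, and replace each request by that many identical requests of unit weight. The resulting instance has size $n_0^{2^{O(A)}}$. The ratio between the two bounds of Lemma 8.1 is $n_0/(2m\ell)=n_0/2^{O(A)}$.

For the first claim, take a constant $A\ge8\sigma+16$. The size is then polynomial in $n_0$, and the ratio exceeds $n^\delta$ for some $\delta>0$ and all large $n_0$.

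For the second, take $A=\Theta(\log\log n_0)$ so that the size is at most $2^{(\log n_0)^{3/2}}$. For large $n_0$, the ratio exceeds $2^{(\log n_0)^{3/4}}\ge2^{\sqrt{\log n}}$, and $c\log\log n\le A/8-2$ for a suitable constant $c$.

In both cases, the cost of the algorithm's schedule would decide 3SAT with bounded error. ∎

## 9. Concluding remarks.

Under (Q), Theorems 4.5 and 8.2 place a sharp threshold at doubly logarithmic speed. One constant times $\log\log n$ yields cost within a factor of 2 of $OPT+\Delta W$. A smaller constant does not yield even a polylogarithmic factor. Thus the constant factor guarantees for the MLP with a common release date do not survive release dates, even with any constant speedup.

Our algorithms return to the root every day, which is why they need the term $\Delta W$ or windows of length at least $\Delta$. We do not know whether speed $O(\log\log n)$ suffices without these allowances.

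The reduction uses randomness only in Lemma 5.2. A deterministic construction of those formulas would give the constant speed lower bounds for deterministic algorithms under P ≠ NP.

Finally, the lower bound depends on tying particular requests to particular days. A periodic instance leaves this choice to the server, so the construction does not apply to min-max weighted latency. Whether Corollary 4.6 can be improved to a constant factor remains open.
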